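# Corrupted Blocks Cost Degrees of Freedom: Optimal Confidence Sets from Few Block Means in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HOMER method of You and Cho (2026) uses the same $k$ block means for robust estimation and sandwich inference. Its inference theory needs $k\to\infty$, and its intervals undercover at small $k$. We determine how small a confidence set built from $k$ Gaussian block means can be when the covariance is unknown. Requiring coverage under $a$ corrupted blocks and boundedness under $b$ leaves exactly $\nu=k-1-a-b$ degrees of freedom. For a fixed projection, we find the full efficiency–robustness frontier, with sharp constants as the error probabilities vanish. HOMER's sandwich interval with the median-distance threshold has at most $\lfloor k/2\rfloor$ degrees of freedom, even on clean data. For the whole mean, we find the optimal radius up to constants for every covariance spectrum. It contains a Hilbert–Schmidt term that is absent from point estimation. The eigenvalue spread of the block Gram matrix supplies an optimal studentization.

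## 1 INTRODUCTION

Median-of-means methods reduce a sample to $k$ block means and combine them robustly (Minsker, 2015). You and Cho (2026) use a radial Huber center for this step and call the result HOMER. Their majority theorem tolerates arbitrary values in $3k/8$ blocks. Their sandwich estimate yields asymptotically valid intervals on clean data as $k\to\infty$. With eight or sixteen blocks, they observe undercoverage and leave calibration open.

We ask how far any calibration, or any replacement procedure, can go. A confidence set must learn its scale from the summaries that it also distrusts. Clean summaries occasionally cluster far from the mean. An adversary can enlarge such a cluster, and a robust procedure may then dismiss the remaining clean summaries as outliers.

This mechanism has an exact price. Suppose coverage $1-\alpha$ must survive $a$ replacements, and size is measured under $b$ replacements. For fixed $k$, the optimal radius grows like $\alpha^{-1/\nu_b}$, where
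$$
\nu_b=k-1-a-b.
$$
This is the growth of a Student quantile with $\nu_b$ degrees of freedom.

**Contributions.** The results cover fixed projections and the full mean.

1. **Efficiency and robustness.** For a projection, the radii $R_0,R_1,\ldots$ under $0,1,\ldots$ replacements satisfy $\sum_b(\rho_b/R_b)^{\nu_b}\le1+o(1)$, with explicit $\rho_b$. Every point of this frontier is attained.
2. **Sandwich inference.** A Wald interval pays for all of its robustness even on clean data. For HOMER with the median-distance threshold, the critical value must be at least of order $\alpha^{-1/(\lfloor k/2\rfloor-a)}$.
3. **Hilbert-space confidence sets.** We give matching bounds for every covariance spectrum, attained by one procedure. For identity covariance in dimension $d$, fixed $k$, and $\nu_b\ge2$, the optimal radius has order $\sqrt d+d^{1/4}\alpha^{-1/\nu_b}$.

All proofs are in the appendix.

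## 2 RELATED WORK

**Robust inference with few observations.** Tukey and McLaughlin (1963) proposed a Student approximation with $k-1-2g$ degrees of freedom after trimming $g$ points from each end. Our results show that this count is optimal when $a=b=g$. Huber (1968) obtained exact robust confidence limits for a known scale. Ylvisaker (1977) and He et al. (1990) studied how much contamination destroys the level or power of a test. Ibragimov and Müller (2010) apply Student's test to a few uncorrupted group estimates. Luo and Gao (2024) study adaptation to an unknown contamination fraction in large samples. Hammouda et al. (2026) study the limits of confidence intervals under heavy tails.

**Hilbert-valued means.** Optimal point estimation is governed by the trace and operator norm of the covariance (Lugosi and Mendelson, 2019; Minasyan and Zhivotovskiy, 2023). Blanchard and Fermanian (2021) give nonasymptotic tests with unknown covariance and no corruption. We know of no earlier matching bounds for confidence balls when $\log(1/\alpha)$ is much larger than $k$, even on clean data.

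**Borrowed tools.** Our averaging arguments are of Hunt–Stein type (Lehmann and Romano, 2005). Unions of intervals over candidate clean subsets appear in Kang et al. (2022). Directional clipped scores appear in Minsker (2018). The difficulty of detecting a weak covariance spike is familiar from Onatski et al. (2013).

## 3 CONFIDENCE SETS FROM BLOCK MEANS

Let $\mathcal H$ be a real separable Hilbert space. The clean summaries $Z=(Z_1,\ldots,Z_k)$ are iid $\mathcal N(\mu,\Sigma)$. Both $\mu$ and the nonzero trace-class covariance $\Sigma$ are unknown. This model is exact for Gaussian observations at every block size $m$. It is also the fixed-$k$ limit under a finite second moment.

Write $d_H(y,z)=\#\{j:y_j\ne z_j\}$. A procedure $\mathcal C$ maps $y\in\mathcal H^k$ to a subset of $\mathcal H$ and has a Borel graph. It is **$(a,\alpha)$-valid** if, for all $\mu$ and $\Sigma$,
$$
\mathbb P_{\mu,\Sigma}\{\mu\in\mathcal C(y)\text{ whenever }d_H(y,Z)\le a\}\ge1-\alpha. \tag{1}
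$$
Taking $a=0$ gives ordinary coverage. We measure size through the event
$$
E_b(\mu,R)=\{\mathcal C(y)\subset B(\mu,R)\text{ whenever }d_H(y,Z)\le b\},
$$
where $B(\mu,R)$ is the closed ball. As in HOMER's majority theorem, one event for the clean summaries controls all replacements. For a set containing $\mu$, this radius and the diameter agree within a factor of two.

The lower bounds start from an elementary fact:
$$
d_H(z,z')\le a+b\quad\Longrightarrow\quad d_H(y,z)\le a\text{ and }d_H(y,z')\le b\text{ for some }y. \tag{2}
$$

## 4 INFERENCE FOR A FIXED PROJECTION

For a contrast $\langle\mu,v\rangle$, it suffices to treat $\mathcal H=\mathbb R$ and $\Sigma=\sigma^2$. Upper bounds transfer by projecting the summaries. Lower bounds transfer by taking a rank-one covariance along $v$.

Fix $0<\beta<1$. Let $R_b$ be the infimum of those $R$ with
$$
\mathbb P_{\mu,\sigma}\{E_b(\mu,R\sigma)\}\ge1-\beta\qquad\text{for all }\mu\in\mathbb R,\ \sigma>0.
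$$
Thus $R_0$ measures efficiency, while $R_1,R_2,\ldots$ measure robustness. Let $t_\nu(p)$ be the two-sided Student critical value of size $p$. As $p\to0$, it is asymptotic to a constant times $p^{-1/\nu}$.

### 4.1 The Student benchmark

**Proposition 1 (Loss of degrees of freedom).** *Let $\mathcal C$ be $(a,\alpha)$-valid, with $\alpha+\beta<1$. If $\nu_b\le0$, then $R_b=\infty$. If $\nu_b\ge1$ and $L>R_b$, the two-sided Student test of size $\alpha$ on $\nu_b+1$ clean summaries has power at least $1-\beta$ at $|\mu|/\sigma=L$.*

No robust procedure can therefore resolve a smaller effect than Student's test with $a+b$ blocks deleted. Take $k=8$ and $\alpha=0.05$. The benchmark interval has half-length $0.84$ sample standard deviations when $a=b=0$. This becomes $1.59$ when $a=b=2$ and $8.98$ when $a=b=3$.

### 4.2 The efficiency–robustness frontier

Deletion is only part of the price. The procedure also does not know which blocks, or how many, are corrupted. For $0\le b\le k-2-a$, define
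$$
\rho_b=t_{\nu_b}\!\left(\alpha\Big/\binom{k}{a+b}\right)\sqrt{\frac{2\log(1/\beta)}{\nu_b(\nu_b+1)}}.
$$

**Theorem 2 (Exact frontier).** *Fix $k$ and $0\le a\le k-2$. Let $\alpha,\beta\to0$ at arbitrary relative rates.*

*(i) Uniformly over $(a,\alpha)$-valid procedures,*
$$
\sum_{b=0}^{k-2-a}\left(\frac{\rho_b}{R_b}\right)^{k-1-a-b}\le1+o(1). \tag{3}
$$

*(ii) Fix weights $w_b\ge0$ with sum one. Some $(a,\alpha)$-valid procedure satisfies $R_b\le\{1+o(1)\}w_b^{-1/\nu_b}\rho_b$ for every $b$ with $w_b>0$.*

The procedure is explicit. For $|S|=k-a-b$, let $I_S(y)$ be the Student interval from $(y_j)_{j\in S}$ with error probability $w_b\alpha/\binom{k}{a+b}$. Take $I_S=\mathbb R$ if $w_b=0$. Set
$$
\mathcal C(y)=\bigcup_{|U|=k-a}\ \bigcap_{S\subset U,\ |S|\ge2}I_S(y). \tag{4}
$$
Adding the sample median and taking the convex hull gives a nonempty interval. This preserves the asymptotic radii for $b<k/2$.

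**Interpretation and proof sketch.** Each $\rho_b$ is the optimal radius for its own $b$, including the constant. No two can be attained together. In particular, $R_0\sim\rho_0$ forces $R_b/\rho_b\to\infty$ for all $b\ge1$. A compromise is inexpensive, however. For $k=8$ and $a=0$, accepting $R_0\sim1.10\rho_0$ permits $R_2\le1.16\rho_2$ asymptotically.

For the lower bound, every subset of $k-a-b$ summaries can form a misleading cluster. A small $R_b$ forces a coverage failure on that event. These events are almost disjoint across all subsets and all $b$. Their probabilities must therefore share one budget $\alpha$.

### 4.3 Sandwich intervals

Consider scalar pseudo-Huber HOMER with the data-driven threshold of You and Cho (2026, Appendix B). Let $\tilde\mu$ be a median of $y$. Set $\tau=\lambda\operatorname{median}_j|y_j-\tilde\mu|$ for a fixed multiplier $\lambda>0$. If this median vanishes, use the median of the positive distances. With $\Psi_\tau(x)=x/\sqrt{1+x^2/\tau^2}$, the center and sandwich standard error satisfy
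$$
\sum_j\Psi_\tau(y_j-\hat\mu)=0,\qquad
\widehat{\mathrm{se}}=\frac{\{\sum_j\Psi_\tau(y_j-\hat\mu)^2\}^{1/2}}{\sum_j\Psi_\tau'(y_j-\hat\mu)}. \tag{5}
$$

**Corollary 3 (Critical values of Wald intervals).** *Let $\nu_b\ge1$. Suppose statistics $\hat\mu$ and $\widehat{\mathrm{se}}\ge0$ satisfy*
$$
|\hat\mu(y)-\mu|+\widehat{\mathrm{se}}(y)\le K_0\max_j|z_j-\mu|
$$
*for all $\mu$, all $z$ with distinct coordinates, and all $y$ with $d_H(y,z)\le b$. If $\hat\mu\pm q\,\widehat{\mathrm{se}}$ is $(a,\alpha)$-valid and $\alpha$ is sufficiently small, then $q\ge c(k,K_0)\,\alpha^{-1/\nu_b}$.*

*The statistics (5) satisfy the hypothesis with $b=\lceil k/2\rceil-1$. For $a<\lfloor k/2\rfloor$, they therefore require*
$$
q\ge c(k,\lambda)\,\alpha^{-1/(\lfloor k/2\rfloor-a)}.
$$

For $k\ge3$, substituting a $t_{k-1}$ quantile cannot repair these intervals at small $\alpha$. With eight clean blocks and $a=0$, a valid HOMER interval has length at least of order $\sigma\alpha^{-1/4}$. With equal weights, procedure (4) has length of order $\sigma\alpha^{-1/7}$ there. It also stays bounded under three replacements.

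## 5 CONFIDENCE SETS IN HILBERT SPACE

### 5.1 Studentizing by the eigenvalue spread

Consider $N\ge3$ clean summaries and put $\nu=N-1$. Let $\hat\gamma_1\ge\cdots\ge\hat\gamma_\nu$ be the leading eigenvalues of
$$
\frac1\nu\sum_{j=1}^N(Z_j-\bar Z)\otimes(Z_j-\bar Z),
$$
padded with zeros if necessary. Define
$$
\hat T=\hat\gamma_1+\cdots+\hat\gamma_\nu,\qquad \hat s^2=\hat\gamma_1-\hat\gamma_\nu.
$$
Both statistics are functions of the block Gram matrix.

**Theorem 4 (A Student inequality in Hilbert space).** *For every nonzero $\Sigma$ and $0<\delta<1$, each of the following holds with probability at least $1-\delta$:*
$$
\|\bar Z-\mu\|^2<\frac{2\hat T}{N}+5\delta^{-2/\nu}\hat s^2, \tag{6}
$$
$$
\|\Sigma\|_{\mathrm{op}}<6\delta^{-2/\nu}\hat s^2, \tag{7}
$$
$$
\operatorname{tr}\Sigma<2\hat T+4\|\Sigma\|_{\mathrm{op}}\frac{\log(1/\delta)}{\nu}. \tag{8}
$$

The third bound is standard. The point of the first two is that the Student factor multiplies only the spread. In high dimension, the sample eigenvalues are large but nearly equal. Their spread is then far smaller than $\hat\gamma_1$.

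### 5.2 The optimal radius

Let $R_b(\mathcal C,\Sigma)$ be the infimum of those $R$ with
$$
\mathbb P_{\mu,U\Sigma U^*}\{E_b(\mu,R)\}\ge3/4
$$
for every $\mu$ and every orthogonal operator $U$. Size is thus measured at one spectrum, while validity is still required at every covariance. Write $\|\cdot\|_{\mathcal S_2}$ for the Hilbert–Schmidt norm, and set
$$
s^2=\|\Sigma\|_{\mathrm{op}}+\frac{\|\Sigma\|_{\mathcal S_2}}{\sqrt k},\qquad
\ell=\frac{a+b}{k}+\sqrt{\alpha^{-2/\nu_b}-1},\qquad
r_b(\Sigma)=\sqrt{\frac{\operatorname{tr}\Sigma}{k}}+\ell s.
$$

**Theorem 5 (Optimal radius at every spectrum).** *For each $K\ge1$, there are constants $c_K,C_K>0$ with the following properties. Let $0<\alpha\le1/20$ and $\nu_b\ge\max\{2,k/K\}$.*

*(i) Every $(a,\alpha)$-valid procedure satisfies $R_b(\mathcal C,\Sigma)\ge c_Kr_b(\Sigma)$ for every nonzero $\Sigma$.*

*(ii) One $(a,\alpha)$-valid procedure, depending only on $(k,a,\alpha)$, satisfies $R_b(\mathcal C,\Sigma)\le C_Kr_b(\Sigma)$ for all such $b$ and $\Sigma$.*

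The choice $K=6$ covers HOMER's range $a,b\le3k/8$ whenever $\nu_b\ge2$.

**Two regimes.** When $\log(1/\alpha)\lesssim k$,
$$
r_b(\Sigma)\asymp\sqrt{\frac{\operatorname{tr}\Sigma}{k}}+\|\Sigma\|_{\mathrm{op}}^{1/2}\left\{\frac{a+b}{k}+\sqrt{\frac{\log(1/\alpha)}{k}}\right\}.
$$
The robust sub-Gaussian rate can then be certified from the summaries alone.

At higher confidence, the Hilbert–Schmidt term can dominate. For $\Sigma=I_d$ and fixed $k$,
$$
r_b(I_d)\asymp\sqrt d+d^{1/4}\alpha^{-1/\nu_b}.
$$
Inserting a Student quantile into the sub-Gaussian formula would suggest $\sqrt d+\alpha^{-1/\nu_b}$. That radius is unattainable. In the other direction, consider a ball around HOMER with radius $q$ times the median distance. Corollary 3 applies to it along a line. Validity then forces a radius at least of order $\sqrt d\,\alpha^{-1/(\lfloor k/2\rfloor-a)}$ at $\Sigma=I_d$.

### 5.3 Non-Gaussian observations

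**Corollary 6 (Coverage with a fixed number of blocks).** *Let the summaries be means of disjoint blocks of $m$ iid observations with finite, nonzero variance. Fix $k$ and let $m\to\infty$. For the procedures in Theorems 2 and 5, the probability in (1) has limit inferior at least $1-\alpha$.*

The target is the mean itself. Neither symmetry nor a third moment is needed.

## 6 DISCUSSION

The lower bounds concern procedures that see only block means, as HOMER and its sandwich estimate do. Raw iid observations carry additional information about scale. With unrestricted dependence inside blocks, that information can disappear, because all observations in a block may coincide. The lower bounds then apply to every procedure.

Several limitations remain. The constants in Theorem 2 are sharp only as $\alpha,\beta\to0$. The constants in Theorem 5 are not optimized, and that theorem omits $\nu_b=1$. Both constructions range over subsets of blocks and are intended for small $k$. Finally, Corollary 3 concerns the data-driven threshold. It does not explain the undercoverage that You and Cho observe with fixed thresholds and skewed data.

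## A PROOFS

The events in Section 3 are coanalytic and hence universally measurable. Before projecting an event onto some coordinates, we replace it by a $\sigma$-compact subset of equal measure. The relevant measure is Lebesgue measure in A.1 and the mixture based on $\Sigma$ in A.4. All projections are then Borel.

### A.1 Fixed projections

**Lemma 7 (Scale averaging).** *Let $B_i\subset\mathbb R^{N_i}$ be finitely many Borel sets. Suppose that, for every $\sigma>0$,*
$$
\mathbb P_{\pm L_i\sigma,\sigma}(B_i)\ge1-\beta',\qquad \sum_i\mathbb P_{0,\sigma}(B_i)\le\alpha'.
$$
*There are $\alpha_i\ge0$ with $\sum_i\alpha_i\le\alpha'$ and the following property. The two-sided Student test of size $\alpha_i$ on $N_i$ observations has power at least $1-\beta'$ at effect $L_i$. For $N_i=1$, the conclusion is $\alpha_i\ge1-\beta'$.*

*Proof.* Draw $\log\sigma$ uniformly from $[0,M]$. Write the sample as $\sigma\zeta$, where $\zeta$ has unit variances and mean $0$ or $\pm L_i\mathbf 1$. As $M\to\infty$, the total variation distance between
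$$
(\zeta/|\zeta|,\ \log\sigma+\log|\zeta|)\quad\text{and}\quad(\zeta/|\zeta|,\ \log\sigma)
$$
tends to zero. Consider the tests $\varphi_i(u)=\mathbb P(\sigma u\in B_i)$ on the unit sphere. Their total size is at most $\alpha'+o(1)$. Each has power at least $1-\beta'-o(1)$ against the equal mixture of the two signs.

On the sphere, the likelihood ratio of this mixture is proportional to
$$
\int_0^\infty r^{N_i-1}e^{-r^2/2}\cosh\Big(L_ir\sum_ju_j\Big)\,dr.
$$
It is constant when $N_i=1$. Otherwise, it increases with the absolute Student statistic, so Student's test is most powerful by the Neyman–Pearson lemma. Let $M\to\infty$ along a sequence on which the sizes converge. ∎

*Proof of Proposition 1.* Suppose $L>R_b$, and put
$$
A=\{z:0\notin\mathcal C(y)\text{ whenever }d_H(y,z)\le b\}.
$$
Then $\mathbb P_{\pm L\sigma,\sigma}(A)\ge1-\beta$. Let $B$ be the projection of $A$ onto a set $S$ of $\max\{1,k-a-b\}$ coordinates. If $Z_S\in B$, some point of $A$ is within Hamming distance $a+b$ of $Z$. By (2), at most $a$ replacements in $Z$ exclude zero from the confidence set. Thus $\mathbb P_{0,\sigma}(B)\le\alpha$. Lemma 7 gives both claims. ∎

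We record a consequence of high power. At effect $L$, the Student statistic is $\sqrt\nu(\sqrt{\nu+1}\,L+\xi)/\chi_\nu$, with $\xi$ standard normal and independent of $\chi_\nu$. Also, $\mathbb P(|\xi|\le1)\ge1/2$. Power at least $1-\beta'$ at critical value $q$ therefore implies
$$
\mathbb P\left\{\chi_\nu\ge\frac{\sqrt\nu\,(\sqrt{\nu+1}\,L+1)}{q}\right\}\le2\beta'. \tag{9}
$$

*Proof of Theorem 2.* Put $\kappa=\sqrt{2\log(1/\beta)}$ and $\epsilon=\alpha^{1/(2k)}$.

For part (i), discard indices with $R_b=\infty$. For the others, let $L_b=\max\{R_b,\rho_b/2\}+1$. Call two numbers *close* if they have the same sign and their absolute log ratio is at most $\epsilon$. Let $A_b$ consist of the $z$ whose coordinates are pairwise close and for which $0\notin\mathcal C(y)$ whenever $d_H(y,z)\le b$.

With probability at least $1-\beta$, all $|Z_j-\mu|$ are at most $\sigma\sqrt{2\log(2k/\beta)}$. This is $o(\epsilon L_b\sigma)$, since $\rho_b\asymp\kappa\alpha^{-1/\nu_b}$. Hence, eventually,
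$$
\mathbb P_{\pm L_b\sigma,\sigma}(A_b)\ge1-2\beta.
$$
For $|S|=k-a-b$, let $B_S$ be the projection of $A_b$ onto $S$. As above, (2) gives
$$
\mathbb P_{0,\sigma}\Big(\bigcup_S\{Z_S\in B_S\}\Big)\le\alpha,
$$
where the union runs over all retained sizes.

Let $F_S$ be the event that $Z_S\in B_S$ and no coordinate outside $S$ is close to any other coordinate. On $F_S$, the set $S$ consists exactly of the coordinates with a close partner. The events $F_S$ are therefore disjoint. A centered Gaussian variable is close to any given number with probability at most $\epsilon$. Conditioning on $Z_S$ gives $\mathbb P_{0,\sigma}(F_S)\ge(1-k^2\epsilon)\mathbb P_{0,\sigma}(B_S)$. Thus
$$
\sum_S\mathbb P_{0,\sigma}(B_S)\le\frac{\alpha}{1-k^2\epsilon}.
$$

Apply Lemma 7 with $\beta'=2\beta$ to obtain sizes $\alpha_S$. The upper $4\beta$ quantile of $\chi_{\nu_b}$ is $\{1+o(1)\}\kappa$. By (9),
$$
t_{\nu_b}(\alpha_S)\le\{1+o(1)\}\frac{\sqrt{\nu_b(\nu_b+1)}\,L_b}{\kappa}
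=\{1+o(1)\}\frac{L_b}{\rho_b}\,t_{\nu_b}\!\left(\alpha\Big/\binom{k}{a+b}\right).
$$
The right side tends to infinity uniformly, because $L_b\ge\rho_b/2$. The polynomial Student tail gives
$$
\alpha_S\ge\{1-o(1)\}\left(\frac{\rho_b}{L_b}\right)^{\nu_b}\alpha\Big/\binom{k}{a+b}.
$$
Summing over $S$ yields $\sum_b(\rho_b/L_b)^{\nu_b}\le1+o(1)$. In particular, $L_b\ge\{1-o(1)\}\rho_b$. Hence $L_b=R_b+1\sim R_b$ eventually, and (3) follows.

For part (ii), a union bound shows that all clean intervals $I_S(Z)$ contain $\mu$ with probability at least $1-\alpha$. After $a$ replacements, some $U$ in (4) is unaltered. This proves validity.

After $b$ replacements, every $U$ contains an unaltered $S$ of size $k-a-b$. So $\mathcal C(y)$ lies in the union of the clean intervals of that size. With probability $1-\beta$, the Euclidean norm of $Z-\mu\mathbf 1$ is at most $\sigma\kappa'$, where $\kappa'\sim\kappa$. Each such $S$ then has mean within $\sigma\kappa'$ of $\mu$ and standard deviation at most $\sigma\kappa'/\sqrt{\nu_b}$. Therefore
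$$
R_b\le\kappa'+\frac{\kappa'}{\sqrt{\nu_b(\nu_b+1)}}\,t_{\nu_b}\!\left(w_b\alpha\Big/\binom{k}{a+b}\right)\sim w_b^{-1/\nu_b}\rho_b.\qquad∎
$$

*Proof of Corollary 3.* Take $\beta=1/4$. The hypothesis gives $R_b\le C(k)K_0(1+q)$. Proposition 1 and (9) give $\sqrt{\nu_b+1}\,R_b+1\ge c(k)\,t_{\nu_b}(\alpha)$. This proves the first claim.

For (5), put $M=\max_j|z_j-\mu|$. More than half of the coordinates are unaltered. Thus $|\tilde\mu-\mu|\le M$, and the median distance is at most $2M$. If that median vanishes, more than half of the $y_j$ equal $\tilde\mu$. At most one of these is unaltered. All altered coordinates must then equal $\tilde\mu$, so the positive distances are at most $2M$.

In both cases, $0<\tau\le2\lambda M$, and a strict majority lies within $2\tau/\lambda$ of $\tilde\mu$. We have $|\Psi_\tau|\le\tau$ and $\Psi_\tau(x\tau)/\tau\to\pm1$ as $x\to\pm\infty$. The score equation therefore forces $|\hat\mu-\tilde\mu|\le K_1\tau$ for some $K_1=K_1(k,\lambda)$. On that majority,
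$$
\Psi_\tau'(y_j-\hat\mu)\ge\{1+(K_1+2/\lambda)^2\}^{-3/2}.
$$
The numerator in (5) is at most $\tau\sqrt k$. Hence $\widehat{\mathrm{se}}\le C(k,\lambda)M$. ∎

### A.2 The Student inequality

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\Sigma$. We use the following bounds of Laurent and Massart (2000, Lemma 1). If $V=\sum_i\lambda_i\xi_i^2$, with summable $\lambda_i\ge0$ and independent standard normal $\xi_i$, then
$$
\mathbb P\{V-\mathbb EV\ge2\|\lambda\|_2\sqrt u+2\|\lambda\|_\infty u\}\le e^{-u},\qquad
\mathbb P\{V-\mathbb EV\le-2\|\lambda\|_2\sqrt u\}\le e^{-u}. \tag{10}
$$

Choose $\nu$ orthonormal contrasts of $N=\nu+1$ clean summaries. They are iid $\mathcal N(0,\Sigma)$ and independent of $\bar Z$. Their Gram matrix has the representation
$$
G=\sum_i\gamma_ig_ig_i^\top,
$$
where the $g_i$ are independent standard normal vectors in $\mathbb R^\nu$. The eigenvalues of $G/\nu$ are $\hat\gamma_1,\ldots,\hat\gamma_\nu$.

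*Proof of Theorem 4.* Write $G=W+xx^\top$ with $x=\sqrt{\gamma_1}\,g_1$. The spread $\operatorname{sp}=\lambda_{\max}-\lambda_{\min}$ is a seminorm on symmetric matrices. For $p=x-x'$ and $q=x+x'$, the matrix
$$
xx^\top-x'x'^\top=\tfrac12(pq^\top+qp^\top)
$$
has extreme eigenvalues $(\langle p,q\rangle\pm|p||q|)/2$, because $\nu\ge2$. Its spread is $|p||q|$.

Fix $W$. Any two points of $\{x:\operatorname{sp}(W+xx^\top)\le\nu y\}$ therefore satisfy $|x-x'||x+x'|\le2\nu y$. This set lies in two balls of radius $\sqrt{2\nu y}$. Bounding the density of $x$ by its maximum and using Stirling's inequality gives
$$
\mathbb P(\hat s^2\le y\mid W)\le\frac{2(\nu y/\gamma_1)^{\nu/2}}{\Gamma(\nu/2+1)}
\le\frac{2}{\sqrt{\pi\nu}}\left(\frac{2ey}{\gamma_1}\right)^{\nu/2}. \tag{11}
$$
This proves (7).

For (6), put $V=N\|\bar Z-\mu\|^2-2\operatorname{tr}(W)/\nu$ and $u_i=\gamma_i/\gamma_1$. Since $(1-u/2)(1+u)\ge1$ on $[0,1]$,
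$$
\mathbb Ee^{V/(4\gamma_1)}=\prod_{i\ge1}(1-u_i/2)^{-1/2}\prod_{i\ge2}(1+u_i/\nu)^{-\nu/2}\le\sqrt2.
$$
The inequality $z_+^p\le(p/e)^pe^z$ gives $\mathbb EV_+^{\nu/2}\le\sqrt2\,(2\nu\gamma_1/e)^{\nu/2}$.

Failure of (6) implies $\hat s^2\le\delta^{2/\nu}V_+/(5\nu)$. The pair $(V,W)$ is independent of $x$. By (11), the failure probability is at most
$$
\delta\sqrt{\frac{8}{\pi\nu}}\left(\frac45\right)^{\nu/2}\le\delta.
$$

Finally, take $u=\log(1/\delta)$ in (10). With probability at least $1-\delta$,
$$
\hat T>\operatorname{tr}\Sigma-2\sqrt{\gamma_1u\operatorname{tr}\Sigma/\nu}\ge\tfrac12\operatorname{tr}\Sigma-2\gamma_1u/\nu.
$$
This is (8). ∎

### A.3 The upper bound in Theorem 5

Let $\psi_\tau$ clip a real number to $[-\tau,\tau]$, and define
$$
F(z,\theta)=\sup_{\tau>0,\ \|v\|=1}\frac1k\sum_{j=1}^k\psi_\tau(\langle z_j-\theta,v\rangle).
$$
The next proof uses Gaussian concentration and the Sudakov–Fernique inequality (Boucheron et al., 2013).

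**Lemma 8 (Clipped scores at all thresholds).** *With probability at least $1-e^{-u}$,*
$$
F(Z,\mu)<\Delta_u(\Sigma):=5\sqrt{\operatorname{tr}\Sigma/k}+\sqrt{2u\|\Sigma\|_{\mathrm{op}}/k}.
$$

*Proof.* As a function of standard Gaussian coordinates, $F(Z,\mu)$ is $\sqrt{\gamma_1/k}$-Lipschitz. It therefore suffices to bound its mean.

Put $Y_j=Z_j-\mu$ and $r_j=\|Y_j\|$. Symmetry allows us to insert independent signs. Replacing them by standard normal multipliers $\xi_j$ costs a factor $\sqrt{\pi/2}$. For $|x|,|x'|\le r_j$,
$$
|\psi_\tau(x)-\psi_{\tau'}(x')|^2\le|x-x'|^2+|\tau\wedge r_j-\tau'\wedge r_j|^2.
$$
Conditional Sudakov–Fernique comparison gives
$$
k\,\mathbb EF\le\sqrt{\frac\pi2}\left\{\mathbb E\Big\|\sum_j\xi_jY_j\Big\|+\mathbb E\sup_\tau\sum_j\xi_j(\tau\wedge r_j)\right\}.
$$
The first expectation is at most $\sqrt{k\operatorname{tr}\Sigma}$. For the second, write $\tau\wedge r_j=\int_0^\tau\mathbf 1\{r_j>x\}\,dx$. Since $\mathbb Er_1^4\le3(\operatorname{tr}\Sigma)^2$, it is at most
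$$
\sqrt k\int_0^\infty\mathbb P(r_1>x)^{1/2}\,dx\le2\cdot3^{1/4}\sqrt{k\operatorname{tr}\Sigma}.
$$
Thus $\mathbb EF<5\sqrt{\operatorname{tr}\Sigma/k}$. ∎

From now on, implicit constants depend only on $K$. Write $\nu=\nu_b$, $N=\nu+1$, and $t=\log(1/\alpha)$.

*Proof of Theorem 5(ii).* Put $\delta=\alpha2^{-k-2}$. Let $\mathcal A(\theta,\Sigma')$ consist of the $z\in\mathcal H^k$ with two properties:

- Every subsample of at least three coordinates satisfies (6)–(8), with $(\theta,\Sigma')$ in place of $(\mu,\Sigma)$.
- $F(z,\theta)<\Delta_{\log(4/\alpha)}(\Sigma')$.

Define
$$
\mathcal C(y)=\{\theta:\ d_H(y,z)\le a\text{ for some }\Sigma'\text{ and some }z\in\mathcal A(\theta,\Sigma')\}.
$$
The graph of $\mathcal C$ is open. Theorem 4 and Lemma 8 give
$$
\mathbb P\{Z\notin\mathcal A(\mu,\Sigma)\}\le3\cdot2^k\delta+\alpha/4=\alpha.
$$
Hence $\mathcal C$ is valid.

Let $G_k$ be the Gram matrix of $Z_1-\mu,\ldots,Z_k-\mu$. With probability at least $3/4$,
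$$
\|G_k-(\operatorname{tr}\Sigma)I\|_{\mathrm{op}}\lesssim ks^2,\qquad
\operatorname{tr}G_k\lesssim k\operatorname{tr}\Sigma,\qquad
F(Z,\mu)\lesssim\sqrt{\operatorname{tr}\Sigma/k}. \tag{12}
$$
For the first bound, apply (10) to $x^\top G_kx$ over a $1/4$-net of the sphere with at most $9^k$ points. The others follow from Markov's inequality and Lemma 8.

Assume (12). Let $d_H(y,Z)\le b$ and $\theta\in\mathcal C(y)$, with witnesses $z$ and $\Sigma'$. Then $z$ and $Z$ agree on a set $S$ of size $N$. The contrast Gram matrix of $Z_S$ is a compression of $G_k$. Therefore
$$
\hat T_S\lesssim\operatorname{tr}\Sigma,\qquad \hat s_S^2\lesssim s^2,\qquad
\|\bar Z_S-\mu\|^2\le\frac{\|G_k\|_{\mathrm{op}}}{N}\lesssim\frac{\operatorname{tr}\Sigma}{k}+s^2.
$$
Put $D=\|\theta-\mu\|$. Since $\delta^{-2/\nu}\lesssim\alpha^{-2/\nu}$, condition (6) gives
$$
D\lesssim\sqrt{\operatorname{tr}\Sigma/k}+\alpha^{-1/\nu}s.
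$$
This suffices if $t\ge\nu$ or $a+b\ge k/8$, because then $\alpha^{-1/\nu}\lesssim\ell$.

Now suppose $t<\nu$, $a+b<k/8$, and $D>0$. Conditions (7) and (8) give $\|\Sigma'\|_{\mathrm{op}}\lesssim s^2$ and $\operatorname{tr}\Sigma'\lesssim\operatorname{tr}\Sigma$. Hence
$$
F(z,\theta)\lesssim\sqrt{\operatorname{tr}\Sigma/k}+s\sqrt{t/k}.
$$
Set $v=(\mu-\theta)/D$, $x_j=\langle Z_j-\mu,v\rangle$, and $\tau_0^2=2\|G_k\|_{\mathrm{op}}/k$. At least half of the $|x_j|$ are at most $\tau_0$. With $\tau=D+\tau_0$,
$$
\frac D2\le\frac1k\sum_j\{\psi_\tau(x_j+D)-\psi_\tau(x_j)\}
\le F(z,\theta)+F(Z,\mu)+2\tau\,\frac{a+b}{k}.
$$
The last term is at most $D/4+2\tau_0(a+b)/k$. Since $\tau_0\lesssim\sqrt{\operatorname{tr}\Sigma/k}+s$, we obtain $D\lesssim r_b(\Sigma)$. ∎

*Proof of Corollary 6.* Both procedures are equivariant under translations and positive scalings. Each covers under all allowed replacements when the standardized clean summaries lie in a fixed open set. That set has probability at least $1-\alpha$ under their Gaussian limit. Apply the Hilbert-space central limit theorem and the portmanteau theorem. ∎

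### A.4 The lower bound in Theorem 5

Choose a finite $d$ such that the first $d$ eigenvalues carry at least half of both $\operatorname{tr}\Sigma$ and $\|\Sigma\|_{\mathcal S_2}^2$. Let $\mathcal E$ be the span of the corresponding eigenvectors. In this subsection,
$$
W=\sum_{i=2}^d\gamma_ig_ig_i^\top,\qquad g_i\in\mathbb R^\nu.
$$
The next lemma bounds how often a very large eigenvalue goes unnoticed.

**Lemma 9 (A hidden eigenvalue).** *Let $\varphi$ be a measurable function from symmetric matrices to $[0,1]$ with $\mathbb E\varphi(W+\gamma_1g_1g_1^\top)\ge1/2$. For every $L\ge s$,*
$$
\mathbb E\varphi(W+L^2g_1g_1^\top)\ge(cs/L)^\nu,
$$
*where $c>0$ depends only on $K$.*

*Proof.* We first fix constants. Let $V$ be a centered Gaussian polynomial of degree at most two, with standard deviation $\omega>0$. Hypercontractivity gives $\mathbb EV^4\le81\omega^4$, so Hölder's inequality gives $\mathbb EV_-\ge\omega/18$. The Paley–Zygmund and Chebyshev inequalities yield a universal $c_0\in(0,1)$ with
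$$
\mathbb P(-\omega/c_0\le V\le-c_0\omega)\ge c_0. \tag{13}
$$
Choose an integer $J_0$ with $c_0\sqrt{J_0/2}\ge7$. Put $J=J_0k$ and $M=\max\{32,4\sqrt{J_0}\}$.

Suppose $\|\Sigma\|_{\mathcal S_2}\le M\sqrt k\,\gamma_1$. Then $s^2\le(1+M)\gamma_1$. The density of $Lg_1$ is at least $(\sqrt{\gamma_1}/L)^\nu$ times that of $\sqrt{\gamma_1}\,g_1$. This proves the claim in this case.

Otherwise, put $h^2=\sum_{i=2}^d\gamma_i^2$. Then
$$
\frac h{\sqrt k}\le s^2\le\frac{4h}{\sqrt k},\qquad \gamma_1\le\frac{2h}{M\sqrt k}. \tag{14}
$$

*Reduction to one entry.* Both matrix laws are invariant under orthogonal conjugation. By averaging, we may assume that $\varphi$ is invariant. We may then replace $g_1g_1^\top$ by $\chi_\nu^2e_1e_1^\top$. The two matrices now differ only in entry $(1,1)$.

Write $W_{jl}=\xi_j^\top\Lambda\xi_l$, where $\Lambda=\operatorname{diag}(\gamma_2,\ldots,\gamma_d)$ and the $\xi_j$ are independent standard normal vectors. Let $\mathcal F$ be generated by $\xi_2,\ldots,\xi_\nu$ and the projection of $\xi_1$ onto the span of $\Lambda\xi_2,\ldots,\Lambda\xi_\nu$. It determines every entry except $X=W_{11}$. Write $\varphi_{\mathcal F}(y)$ for the value of $\varphi$ when that entry equals $y$.

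Given $\mathcal F$, diagonalize the compression of $\Lambda$ to the remaining subspace. This gives
$$
X=\text{constant}+\sum_i(\lambda_i\zeta_i^2+\eta_i\zeta_i),
$$
with independent standard normal $\zeta_i$. Interlacing and (14) give $0\le\lambda_i\le\gamma_1$ and $\sum_i\lambda_i^2\ge h^2-\nu\gamma_1^2\ge h^2/2$. Each $\lambda_i^2$ is at most $h^2/(4J)$. We can therefore split the indices into $J$ groups, each with $\sum\lambda_i^2\ge h^2/(4J)$.

*A density bound under the first law.* The conditional characteristic function of $X$ has modulus at most
$$
\prod_i(1+4u^2\lambda_i^2)^{-1/4}\le(1+u^2h^2/J)^{-J/4}\le(1+u^2h^2/4)^{-1}.
$$
By Fourier inversion, the conditional densities of $X$ and $X+\gamma_1\chi_\nu^2$ are at most $1/h$.

Put $\bar X=\mathbb E(X\mid\mathcal F)$ and $\omega^2=\operatorname{Var}(X\mid\mathcal F)$. Then $\mathbb E\omega^2\le\operatorname{Var}X=2h^2$. Each of the events
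$$
\omega^2\le32h^2,\qquad |X-\bar X|\le6h,\qquad \gamma_1\chi_\nu^2\le h\sqrt k
$$
fails with probability at most $1/16$. Let $I=[\bar X-6h,\ \bar X+7h\sqrt k]$. The hypothesis on $\varphi$ and the density bound imply
$$
\mathbb E\left[\mathbf 1\{\omega^2\le32h^2\}\int_I\varphi_{\mathcal F}(y)\,dy\right]\ge\frac h4. \tag{15}
$$

*A density bound under the second law.* The conditional standard deviations of the $J$ groups have sum between $h\sqrt{J/2}$ and $\omega\sqrt J$. Apply (13) independently to each group. When $\omega^2\le32h^2$, with conditional probability at least $c_0^J$,
$$
h\sqrt k\le y-X\le Ch\sqrt k\qquad\text{for all }y\in I.
$$
For $u$ in this range, the density of $L^2\chi_\nu^2$ satisfies
$$
\frac{\{u/(2L^2)\}^{\nu/2}e^{-u/(2L^2)}}{u\,\Gamma(\nu/2)}\ge\frac{e^{-Ck}}{h}\left(\frac{s}{2L}\right)^\nu.
$$
Here we used (14), $L\ge s$, and $\Gamma(\nu/2)\le(\nu/2)^{\nu/2}$. Multiplying by $c_0^J$ bounds the conditional density of $X+L^2\chi_\nu^2$ from below on $I$. Combine this with (15) and $k\le K\nu$. ∎

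*Proof of Theorem 5(i).* Fix $R>R_b(\mathcal C,\Sigma)$. Let $v_1$ be a leading unit eigenvector of $\Sigma$.

*The trace term.* With probability at least $0.7$, we have $\mu\in\mathcal C(Z)\subset B(\mu,R)$. For fixed data, the values of $\mu$ with this property form a set of diameter at most $R$.

Draw $\mu$ uniformly from a ball in $\mathcal E$, and let its radius tend to infinity. Let $\xi$ be the $\mathcal E$-component of $\bar Z-\mu$. It becomes independent of $Z$ in total variation. By Anderson (1955), a centered ball has the largest probability under a centered Gaussian law among all its translates. Hence $\mathbb P(\|\xi\|\le R)\ge0.7$. The Paley–Zygmund inequality gives
$$
\mathbb P\{\|\xi\|^2>\mathbb E\|\xi\|^2/20\}\ge(19/20)^2/3>0.3.
$$
Therefore
$$
R^2\ge\frac{\operatorname{tr}\Sigma}{40k}. \tag{16}
$$

*The operator-norm terms.* For $L>R$, reject the mean $\mu+Lv_1$ when it lies outside $\mathcal C(Z)$. This test has size at most $\alpha$ and power at least $3/4$ at $\mu$. The Neyman–Pearson lemma gives $L\gtrsim\sqrt{\gamma_1t/k}$.

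Next, put $\mu'=\mu+(a+b+1)\sqrt{\gamma_1}\,v_1/k$. Couple samples with means $\mu$ and $\mu'$ maximally, coordinate by coordinate. The expected number of disagreements is at most $(a+b+1)/\sqrt{2\pi}$. There are thus at most $a+b$ disagreements with probability above $0.6$. By (2), with positive probability some $y$ satisfies $\mu'\in\mathcal C(y)\subset B(\mu,R)$. Together, these arguments give
$$
R\gtrsim\sqrt{\gamma_1}\left(\frac{a+b}{k}+\sqrt{\frac tk}\right). \tag{17}
$$

*The Student term.* Let $S=\{1,\ldots,N\}$ and $R'=R+\sqrt{8\operatorname{tr}\Sigma/N}$. By (16), $R'\lesssim R$. Define
$$
A=\{z:\mathcal C(y)\subset B(\bar z_S,R')\text{ whenever }d_H(y,z)\le b\}.
$$
Markov's inequality gives $\mathbb P_{\mu,U\Sigma U^*}(A)\ge5/8$ for all $\mu$ and $U$. Let $B_S$ be the projection of $A$ onto $S$. By (1) and (2), every mean $\mu$ and covariance $\Sigma'$ satisfy
$$
\mathbb P_{\mu,\Sigma'}\{Z_S\in B_S,\ \|\bar Z_S-\mu\|>R'\}\le\alpha. \tag{18}
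$$

Put $L=\max\{R',s\}$. Obtain $\Sigma'$ from $\Sigma$ by replacing $\gamma_1$ with $L^2$. In both models, rotate the covariance by a Haar orthogonal map of $\mathcal E$. Also draw $\mu$ uniformly from a large ball in $\mathcal E$.

The sample $Z_S$ is determined by three objects: its $\mathcal E$-mean $\mu+\xi$, its $\nu$ contrasts in $\mathcal E$, and its components in $\mathcal E^\perp$. They have the following properties.

- As the ball grows, replacing $\mu+\xi$ by $\mu$ changes the joint law of these objects and $\xi$ by a vanishing amount in total variation.
- Given their Gram matrix $G$, the contrasts are uniform on the same orbit in both models. They are independent of $\|\xi\|$.
- The components in $\mathcal E^\perp$ are independent of the rest and have the same law in both models.

Let $\varphi(G)$ be the conditional probability that the modified sample lies in $B_S$. It is the same function in both models. For a sufficiently large ball, the bound on $\mathbb P(A)$ and (18) give
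$$
\mathbb E\varphi(W+\gamma_1g_1g_1^\top)\ge\tfrac12,\qquad
\mathbb E\varphi(W+L^2g_1g_1^\top)\,\mathbb P_{\Sigma'}(\|\xi\|>R')\le2\alpha.
$$
Since $L\ge R'$ and $N\ge3$, the last probability is at least $\mathbb P(\chi_1^2>N)\ge e^{-N}$. Lemma 9 now gives $(cs/L)^\nu\le2e^N\alpha$. Hence, for some $c_1=c_1(K)>0$,
$$
\max\{R',s\}\ge c_1s\,\alpha^{-1/\nu}.
$$

*Combining the bounds.* If $c_1\alpha^{-1/\nu}>1$, then $R\gtrsim R'\gtrsim s\alpha^{-1/\nu}\gtrsim\ell s$. Together with (16), this proves the claim.

Otherwise, $t\lesssim\nu$, so $\ell\lesssim(a+b)/k+\sqrt{t/k}\lesssim1$. Since $\|\Sigma\|_{\mathcal S_2}^2\le\gamma_1\operatorname{tr}\Sigma$,
$$
\ell^2s^2\lesssim\ell^2\gamma_1+\frac{\operatorname{tr}\Sigma}{k}.
$$
Equations (16) and (17) then give $R\gtrsim r_b(\Sigma)$. ∎
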